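# ON THE RIGIDITY OF NONLINEAR DIMENSION FOLDING

Claude

*Autonomous unpublished manuscript*

Dimension folding reduces a matrix predictor by applying one linear map to its rows and another to its columns. We determine what is gained when the two maps may be arbitrary nonlinear functions. If an analytic regression admits $d_R$ smooth features per row and also $d_L$ smooth features per column, then, apart from a few rows and columns, it depends locally on at most $d_Ld_R$ indices. These indices are linear foldings of entrywise transformations of the predictor. A similar conclusion holds for approximately sufficient, nonsmooth summaries of a correlated Gaussian matrix, with constants free of the size of the matrix. Consequently, nondegenerate nonlinear folding has the same minimax rate as linear folding. For a $p\times q$ Gaussian predictor with no dominant row or column, any fixed accuracy is reached with $O(p+q)$ observations, whereas folding only one side can require any power of $q$.

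**1. Introduction.** An electroencephalogram is a matrix with one row for each electrode and one column for each time point, and it usually has far more entries than a study has subjects. For a response $Y$ and such a $p\times q$ predictor $\mathbf X$, Li, Kim and Altman (2010) introduced dimension folding,

$$Y\perp\!\!\!\perp \mathbf X\mid \boldsymbol\alpha^T\mathbf X\boldsymbol\beta .\tag{1}$$

Relation (1) combines two statements. Every row can be replaced by the same few linear features, and so can every column. Other estimators of such reductions have since been developed; see, for example, Pfeiffer, Forzani and Bura (2012), Ding and Cook (2015) and Kapla and Bura (2025).

Many useful features of a signal, such as its power or its autocorrelation, are not linear. Nonlinear reduction of vector predictors has a general theory [Lee, Li and Chiaromonte (2013)]. For matrices, Lin, Li and Xue (2025) construct nonlinear reductions of a prescribed form, using kernel features of the singular vectors. Here we prescribe no form and retain only the two statements behind (1):

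$$Y\perp\!\!\!\perp\mathbf X\mid f(\mathbf X_{1\cdot}),\ldots,f(\mathbf X_{p\cdot})
\qquad\text{and}\qquad
Y\perp\!\!\!\perp\mathbf X\mid g(\mathbf X_{\cdot1}),\ldots,g(\mathbf X_{\cdot q}),\tag{2}$$

where $f$ and $g$ are unknown maps into $\mathbb R^{d_R}$ and $\mathbb R^{d_L}$.

Either half of (2) alone is of little help. The first leaves $pd_R$ predictors and an unknown function of $q$ variables. It is not even clear that the two halves can be combined, because nonlinear operations on rows and on columns do not commute.

We show that together they force the structure (1). Outside a few exceptional rows and columns, $\mathbf X$ enters the regression only through matrices of the form

$$\boldsymbol\alpha^T\phi_1(\mathbf X)\boldsymbol\beta,\ \ldots,\ \boldsymbol\alpha^T\phi_w(\mathbf X)\boldsymbol\beta,\tag{3}$$

where the $\phi_r$ are functions of *one* variable, applied entrywise. Nonlinear folding of a matrix is thus linear folding of the three-way array $\{\phi_r(X_{ij})\}$. We prove this in two forms. The exact form is local and allows any predictor with a positive density. The approximate form, for Gaussian predictors, is global, is uniform in $p$ and $q$, and requires no smoothness of the summaries.

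The closest earlier results concern scalar or discrete summaries. For $d_L=d_R=1$, relation (2) is the problem of consistent aggregation. Its solutions are additive under monotonicity or solvability conditions; see Nataf (1948) and Aczél and Maksa (1996), and the separability theorems of Leontief (1947) and Gorman (1968). Chase and Filmus (2023) classify the Boolean solutions. Chase et al. (2021) and Alekseev and Filmus (2025) prove stability theorems over finite alphabets with one side of the matrix held fixed. We know of no earlier classification for smooth vector-valued summaries, and of no stability theorem for continuous, correlated entries that is uniform in both sides.

In Section 2, we formulate the problem and give examples. In Section 3, we prove the exact theorem, and in Section 4, the approximate one. In Section 5, we derive the consequences for estimation. In Section 6, we extend the exact theorem to arrays.

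**2. Nonlinear folding summaries.** A *line* is a row or a column. We write $\partial_{ij}$ for differentiation with respect to the $(i,j)$ entry, $D\Phi$ for the Jacobian of $\Phi$, $\mathbf e_j$ for a coordinate vector and $\mathbf X^{\circ r}$ for the entrywise $r$th power. When a set $I_0$ of rows and a set $J_0$ of columns are declared *exceptional*, the other lines are called *ordinary*, and $\mathbf X_E$ denotes the entries on exceptional lines. Following Li, Kim and Altman (2010), the *Kronecker envelope* of a subspace of a tensor product is the smallest product of subspaces that contains it.

CONDITION 1. The predictor takes values in $\Omega^{p\times q}$, where $\Omega$ is an open interval, and has a positive density there. For some countable, distribution-determining family of bounded functions $\chi$, every function $m(\mathbf X)=E[\chi(Y)\mid\mathbf X]$ is real analytic.

We denote the family of these functions $m$ by $\mathcal M$. Condition 1 holds for nondegenerate normal mixtures. It also holds for every regression whose predictor is recorded with independent, nondegenerate Gaussian error.

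DEFINITION 1. A $C^1$ map $f:\Omega^q\to\mathbb R^{d_R}$ that satisfies the first relation in (2) is a *row summary*. A $C^1$ map $g:\Omega^p\to\mathbb R^{d_L}$ that satisfies the second is a *column summary*.

DEFINITION 2. A statistic $\mathbf T(\mathbf X)$ is *locally sufficient* if every point of some open set of probability one has a neighborhood on which all members of $\mathcal M$ are functions of $\mathbf T$.

Local sufficiency implies $Y\perp\!\!\!\perp\mathbf X\mid(\mathbf T,N)$, where $N$ is a discrete label indicating the neighborhood. The following examples show what a structure theorem must accommodate.

EXAMPLE 1. Suppose that $Y$ depends on $\mathbf X$ through
$$\sum_{i,j}\sum_{k\le d_R}\sum_{l\le d_L}\alpha_{ik}\beta_{jl}\phi_{kl}(X_{ij}).$$
Then (2) holds with $f_k(\mathbf x)=\sum_{j,l}\beta_{jl}\phi_{kl}(x_j)$ and $g_l(\mathbf x)=\sum_{i,k}\alpha_{ik}\phi_{kl}(x_i)$. So $d_Ld_R$ unrelated transformations can appear.

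EXAMPLE 2. If $Y$ depends on an arbitrary smooth function $f(\mathbf X_{1\cdot})$ of the first row, then (2) holds with $g(\mathbf x)=x_1$. So exceptional lines cannot be avoided.

EXAMPLE 3. If $Y$ depends on $\prod_{i,j}X_{ij}$, both summaries can be products. The statistic $\sum_{i,j}\log|X_{ij}|$ is locally sufficient, and the label $N$ supplies the sign.

**3. Additivity and Kronecker envelopes.** The exact theorem needs no monotonicity, rank or linearity condition.

THEOREM 1. *Suppose that Condition 1 holds and that there are row and column summaries of dimensions $d_R$ and $d_L$. Then there are exceptional sets with $|I_0|\le d_L$ and $|J_0|\le d_R$ for which the following hold, where $d=(d_L-|I_0|)(d_R-|J_0|)$.*

1. *There are $w\le d$ scalar functions $\phi_r$, analytic outside a discrete subset of $\Omega$, matrices $\boldsymbol\alpha,\boldsymbol\beta$ with at most $d$ columns each, and a vector $\mathbf T$ of at most $d$ linear combinations of the entries of (3), such that $(\mathbf X_E,\mathbf T)$ is locally sufficient.*
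2. *If $d>0$, then either $\mathbf T$ can be chosen with fewer than $d$ components, or one can take $\mathbf T=\boldsymbol\alpha^T\phi(\mathbf X)\boldsymbol\beta$, a $(d_L-|I_0|)\times(d_R-|J_0|)$ matrix involving a single function $\phi$.*

The proof uses three lemmas. The idea of the first is that a change in one entry of a row can be offset within the column of that entry. Offsets in different columns commute, and this makes the row summary additive.

LEMMA 1. *Let $\Phi$ be a $C^3$ submersion from a neighborhood of $\mathbf x^0\in\mathbb R^q$ into $\mathbb R^r$. Suppose that each index $j$ is either* free, *meaning that $(x_j,\Phi)$ is a submersion at $\mathbf x^0$, or* bound, *meaning that $x_j$ is a function of $\Phi$ near $\mathbf x^0$. For $a=1,\ldots,r$, let $m_a(\mathbf x,\mathbf z)=F_a(\Phi(\mathbf x),\mathbf z)$, where $F_a(\mathbf y,\mathbf z)$ is $C^3$ near $(\Phi(\mathbf x^0),\mathbf z^a)$ and the $r$ gradients $\nabla_{\mathbf y}F_a$ at these points are linearly independent. Suppose that, for each $a$, there are disjoint groups $\mathbf z_1,\ldots,\mathbf z_q$ of coordinates of $\mathbf z$ and $C^2$ functions $\mathbf c_{aj}$ such that*

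$$\partial m_a/\partial x_j=\mathbf c_{aj}(x_j,\mathbf z_j)^T\nabla_{\mathbf z_j}m_a .\tag{4}$$

*Then, near $\mathbf x^0$,*

$$D\Phi(\mathbf x)=\mathbf A(\mathbf x)\,[\mathbf u_1(x_1),\ldots,\mathbf u_q(x_q)],\tag{5}$$

*with $\mathbf A$ invertible and each $\mathbf u_j$ of class $C^1$. If all the given functions are analytic, so are the $\mathbf u_j$.*

PROOF. Evaluate (4) at $\mathbf z=\mathbf z^a$ for $a=1,\ldots,r$. This is a nonsingular linear system for $\partial_j\Phi(\mathbf x)$ whose coefficients depend only on $x_j$ and $\Phi(\mathbf x)$. Hence $\partial_j\Phi(\mathbf x)=\xi_j(x_j,\Phi(\mathbf x))$ for a $C^2$ function $\xi_j$.

If $j$ is free, then $(x_j,\Phi)$ fills an open set. By (4), for each $t$ near $x_j^0$, the vector field
$$V_{aj}(t)=\xi_j(t,\mathbf y)^T\nabla_{\mathbf y}-\mathbf c_{aj}(t,\mathbf z_j)^T\nabla_{\mathbf z_j}$$
then annihilates $F_a$ on a full neighborhood. If $j$ is bound, say $x_j=\omega_j(\Phi(\mathbf x))$, replace $t$ by $\omega_j(\mathbf y)$ in both $\xi_j$ and $\mathbf c_{aj}$. The resulting field does not depend on $t$ and again annihilates $F_a$. Moreover, $\xi_l^T\nabla\omega_j=0$ for $l\ne j$, because $\partial x_j/\partial x_l=0$.

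Let $j\neq l$. The bracket $[V_{aj}(t),V_{al}(t')]$ annihilates $F_a$. Its $\mathbf z$-component vanishes, by the last remark and because $\mathbf z_j$ and $\mathbf z_l$ are disjoint. Its $\mathbf y$-component is $[\xi_j(t,\cdot),\xi_l(t',\cdot)]$, which does not depend on $a$. Since the $\nabla_{\mathbf y}F_a$ span $\mathbb R^r$, this bracket is zero.

Choose $J$ so that $\{\partial_l\Phi(\mathbf x^0):l\in J\}$ is a basis. The fields $\xi_l(x_l^0,\cdot)$, $l\in J$, commute, so their flows give coordinates $\Psi$ in which they are constant. A field that commutes with a spanning set of constant fields is constant. Thus $\xi_j(t,\cdot)$ is constant for $j\notin J$. For bound $j\in J$, it is constant by construction. For free $j\in J$, the constant fields $\xi_l(x_l^0,\cdot)$, $l\ne j$, span $\mathbb R^r$, so it is constant in this case too. Therefore $\partial_j(\Psi\circ\Phi)$ depends on $x_j$ only, which gives (5). Every step preserves analyticity. □

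The second lemma matches the functions found along the rows with those found along the columns.

LEMMA 2. *Let $m$ be $C^2$ on an open box of matrices, and let $\mathbf u_j,\mathbf v_i$ be $C^1$ vector functions such that*

$$\partial_{ij}m(\mathbf X)=\mathbf a_i(\mathbf X)^T\mathbf u_j(X_{ij})=\mathbf b_j(\mathbf X)^T\mathbf v_i(X_{ij})\quad\text{for all }i,j.\tag{6}$$

*Suppose that, in each row, the vectors $\mathbf u_j(X_{ij})$ span their ambient space even after any one is deleted. Suppose the same of the $\mathbf v_i(X_{ij})$ in each column. Then, for $t$ near $X_{ij}$,*

$$\mathbf a_i(\mathbf X)^T\mathbf u_j(t)=\mathbf b_j(\mathbf X)^T\mathbf v_i(t).\tag{7}$$

PROOF. Let $U(\mathbf x)$ be a function with $\partial_lU=\mathbf u_l(x_l)$. By the implicit function theorem, we can move row $i$ along a level set of $U$ until its $j$th entry equals $t$. By (6), $m$ is locally a function of $U(\mathbf X_{i\cdot})$ and the other rows, and $\mathbf a_i$ is its gradient in the first argument. So the move changes neither $\mathbf a_i$ nor any $\partial_{kj}m$ with $k\ne i$. The latter derivatives determine $\mathbf b_j$, which is therefore unchanged as well. Now evaluate (6) at the end of the move. □

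LEMMA 3. *Let $\mathcal H$ be a finite-dimensional space, and let $\mathcal F\subseteq\mathbb R^q\otimes\mathcal H$ and $\mathcal G\subseteq\mathbb R^p\otimes\mathcal H$ have dimensions $r$ and $s$. Let $\mathcal N$ consist of the $p\times q$ matrices over $\mathcal H$ with all rows in $\mathcal F$ and all columns in $\mathcal G$. Then $\mathcal N$, and each of the three factors of its Kronecker envelope, has dimension at most $rs$. If $\dim\mathcal N=rs>0$, then $\mathcal N$ is a product of subspaces of dimensions $s$, $r$ and $1$.*

PROOF. Give $\mathcal H$ an inner product. Let $P$ and $Q$ project onto the matrices with rows in $\mathcal F$ and with columns in $\mathcal G$, respectively. Let $\rho_{\mathcal F}$ and $\rho_{\mathcal G}$ be the partial traces, over $\mathbb R^q$ and $\mathbb R^p$, of the projections onto $\mathcal F$ and $\mathcal G$. These are positive semidefinite operators on $\mathcal H$, and
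$$\dim\mathcal N\le\operatorname{tr}(PQ)=\operatorname{tr}(\rho_{\mathcal F}\rho_{\mathcal G})\le\operatorname{tr}(\rho_{\mathcal F})\operatorname{tr}(\rho_{\mathcal G})=rs .$$
If $rs>0$, equality forces both operators to have the same one-dimensional range $\mathcal L$. Then $\mathcal F=\mathcal B\otimes\mathcal L$, $\mathcal G=\mathcal A\otimes\mathcal L$ and $\mathcal N=\mathcal A\otimes\mathcal B\otimes\mathcal L$ for some subspaces $\mathcal A$ and $\mathcal B$.

In general, expand the columns of $H\in\mathcal N$ in a basis of $\mathcal G$ to get $H_{ij}=\sum_{l\le s}b_{jl}G^l_i$. Thus each row of $H$ has rank at most $s$ in $\mathbb R^q\otimes\mathcal H$. All rows of all members of $\mathcal N$ are spanned by at most $r$ of them. This bounds the second and third factors of the envelope by $rs$. The first factor is bounded by symmetry. □

PROOF OF THEOREM 1. Call a property *generic* if it holds outside the zero set of a nonzero analytic function. The span of the gradients of any family of analytic functions generically has its maximal dimension.

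*Step 1: the exceptional lines.* For $\mathbf x\in\Omega^q$, let $\mathcal R(\mathbf x)$ be the span of the row gradients $\nabla_{i\cdot}m(\mathbf X)$, over all $m\in\mathcal M$, all $i$ and all $\mathbf X$ with $\mathbf X_{i\cdot}=\mathbf x$. On the open set where $Df$ has maximal rank, use constant-rank coordinates for $f$. Relation (2), Fubini's theorem and continuity show that $m$ is locally constant when row $i$ moves along a fiber of $f$. Thus $\dim\mathcal R(\mathbf x)\le d_R$ on an open set, and hence everywhere.

Adjoining the function $x_j$ to the family either raises the generic dimension or does not. So either $\mathbf e_j\notin\mathcal R(\mathbf x)$ generically, or $\mathbf e_j\in\mathcal R(\mathbf x)$ generically. Let $J_0$ be the set of indices of the second kind, so that $|J_0|\le d_R$. Define $\mathcal C(\mathbf x)\subseteq\mathbb R^p$ and $I_0$ in the same way from the column gradients.

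If $i\notin I_0$, then near a generic column there is an analytic vector field orthogonal to $\mathcal C$ whose $i$th coordinate is $1$. Hence, near any matrix whose $j$th column is generic,

$$\partial_{ij}m=\sum_{k\ne i}c_k(\mathbf X_{\cdot j})\,\partial_{kj}m\qquad\text{for all }m\in\mathcal M.\tag{8}$$

*Step 2: additivity.* Define $\mathcal R'(\mathbf x)\subseteq\mathcal R(\mathbf x)$ using ordinary rows $i$ only, and let $r'$ be its generic dimension. Choose $r'$ functions $m_a(\mathbf x,\mathbf z^a)$ whose gradients in $\mathbf x$ are independent at $\mathbf x^0$. Here $m_a\in\mathcal M$, the vector $\mathbf x$ occupies an ordinary row, and $\mathbf z^a$ fills the other rows. After a small perturbation, we may assume that $\mathbf x^0$ and all columns of these $r'$ matrices are generic.

Put $\Phi(\mathbf x)=(m_a(\mathbf x,\mathbf z^a))_{a\le r'}$. Near $\mathbf x^0$, the row space of $D\Phi$ is $\mathcal R'$. So each $m_a$ is locally a function of $\Phi(\mathbf x)$ and $\mathbf z$. Every index is free or bound, the ordinary ones being free, and (8) supplies (4). Lemma 1 gives (5).

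For ordinary $j$, choose $J\not\ni j$ such that the submatrix $D_J\Phi(\mathbf x^0)$ is invertible. Let $\mathbf x^t$ be $\mathbf x^0$ with its $j$th coordinate replaced by $t$. Then (5) gives

$$\mathbf A(\mathbf x^0)\mathbf u_j(t)=D_J\Phi(\mathbf x^0)\,[D_J\Phi(\mathbf x^t)]^{-1}\partial_j\Phi(\mathbf x^t).\tag{9}$$

Since $\Phi$ is analytic on all of $\Omega^q$, this extends $\mathbf u_j$ to a ratio of analytic functions on $\Omega$.

Now project $\mathcal R'(\mathbf x)$ onto the ordinary coordinates. Generically, $\mathcal R(\mathbf x)$ contains $\mathcal R'(\mathbf x)$ and exactly those $\mathbf e_j$ with $j\in J_0$. The projection therefore has generic dimension $r\le d_R-|J_0|$ and contains no coordinate vector. Near $\mathbf x^0$, it is the row space of $[\mathbf u_j(x_j)]_{j\notin J_0}$, so each column of this matrix lies in the span of the others. The column space thus does not change when one $x_j$ varies. It is a fixed $r$-dimensional space, which we identify with $\mathbb R^r$.

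For ordinary $i$, the vector $(\partial_{ij}m)_{j\notin J_0}$ lies in this row space whenever row $i$ is near $\mathbf x^0$. This says that certain minors of order $r+1$ vanish, and they continue to vanish under analytic continuation. Repeating the argument for the columns gives functions $\mathbf v_i$ with values in $\mathbb R^s$, where $s\le d_L-|I_0|$. Consequently, with $\mathbf X_E$ held fixed, the hypotheses of Lemma 2 hold for the ordinary block near every generic $\mathbf X$. The generic set does not depend on $m$.

*Step 3: the envelope.* By Lemma 2 and continuation, (7) holds identically in $t$. Let $\mathcal H$ be the span of the coordinate functions of all $\mathbf u_j$ and $\mathbf v_i$. Apply Lemma 3 to the ordinary block, with
$$\mathcal F=\{(\mathbf a^T\mathbf u_j)_j:\mathbf a\in\mathbb R^r\},\qquad \mathcal G=\{(\mathbf b^T\mathbf v_i)_i:\mathbf b\in\mathbb R^s\}.$$
For each $m$ and each generic $\mathbf X$, we have found $H\in\mathcal N$ such that $\partial_{ij}m(\mathbf X)=H_{ij}(X_{ij})$ on the ordinary block.

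Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be basis matrices of the first two factors of the envelope of $\mathcal N$, padded with zeros. Let $\phi_1,\ldots,\phi_w$ be primitives, away from the poles, of a basis of the third factor. Each member $H$ of a basis of $\mathcal N$ then gives a linear combination of the entries of (3) whose gradient is $(H_{ij}(X_{ij}))$. Let $\mathbf T$ consist of these combinations.

Their gradients are generically independent, since $H_{ij}(X_{ij})=0$ for all $i,j$ forces every $\mathbf a_i$ to vanish. So $(\mathbf X_E,\mathbf T)$ is generically a submersion, and every $\nabla m$ lies in the row space of its Jacobian. This is local sufficiency. The dimension bounds and part 2 follow from Lemma 3, because $rs\le d$. □

**4. Approximate folding.** Exact sufficiency is an idealization, and the preceding proof differentiates it twice. By a different argument, we now show that the conclusion is stable, uniformly in the size of the matrix.

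4.1. *Summaries of bounded information.* Without smoothness, one real number can encode a whole row. We therefore measure a summary by the information it carries.

DEFINITION 3. A *$\kappa$-summary of the rows* is a sequence $\mathbf S=(S_1,\ldots,S_p)$, obtained by applying one Markov kernel independently to each row, such that the mutual information between $\mathbf X_{i\cdot}$ and $S_i$ is at most $\kappa$. Its *loss* for a function $m$ is the $L_2$ norm $\varepsilon_R=\|m(\mathbf X)-E[m(\mathbf X)\mid\mathbf S]\|$. A $\kappa$-summary of the columns and its loss $\varepsilon_L$ are defined likewise.

For instance, $S_i$ may be $f(\mathbf X_{i\cdot})$ plus standard normal noise, where $f$ is any measurable map, of any dimension, with $E|f|^2\le2\kappa$. It may also be any function with at most $e^\kappa$ values.

CONDITION 2. We have $\operatorname{vec}(\mathbf X)\sim N(\mathbf 0,\boldsymbol\Sigma)$, with $\mathbf I\preceq\boldsymbol\Sigma\preceq\lambda\mathbf I$. All rows have one distribution, and all columns have one distribution.

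This covers stationary fields with spectrum in $[1,\lambda]$. The covariance need not be a Kronecker product.

THEOREM 2. *For every $\kappa$, $\lambda$, integer $k\ge1$ and $\delta>0$, there is a constant $C$, independent of $p$ and $q$, with the following property. Suppose that Condition 2 holds, and fix $\kappa$-summaries of the rows and of the columns. Then there are at most $C$ exceptional lines, and matrices $\boldsymbol\alpha,\boldsymbol\beta$ with at most $C$ columns, such that every $m$ with $\|m\|\le1$ and $E|\nabla m|^2\le1$ satisfies*

$$\|m-m^*\|\le(\lambda/k)^{1/2}+\lambda^{k/2}(\varepsilon_L^2+\varepsilon_R^2)^{1/2}+\delta\tag{10}$$

*for some polynomial $m^*$ of degree at most $k$ in $\mathbf X_E$ and the entries of $\boldsymbol\alpha^T\mathbf X^{\circ r}\boldsymbol\beta$, $r\le k$. If no line contributes more than $\tau$ to $E|\nabla m|^2$, then $\mathbf X_E$ can be omitted at the cost of adding $C\sqrt\tau$ to the bound.*

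When $\boldsymbol\Sigma=\mathbf I$, the bound can be brought arbitrarily close to $(\varepsilon_L^2+\varepsilon_R^2)^{1/2}$. In that case, linear folding of entrywise powers loses essentially no more variance than the two nonlinear summaries lose in total. For general $\lambda$, the bound can be made small once the losses are small. The exceptional lines and $\boldsymbol\alpha,\boldsymbol\beta$ do not depend on $m$.

4.2. *Two lemmas.* We use standard properties of Wiener chaos [Janson (1997)]. For a tensor $t$ of order $r$, let $\mathopen{:}t\mathclose{:}$ be the projection of $\langle t,\mathbf X^{\otimes r}\rangle$ onto the $r$th chaos. For symmetric $t$, its squared norm is $r!\langle t,\boldsymbol\Sigma^{\otimes r}t\rangle$. If $m_r$ is the $r$th chaos component of $m$, then $\sum_r r\|m_r\|^2=E(\nabla m^T\boldsymbol\Sigma\nabla m)\le\lambda$. So truncation at degree $k$ costs at most $(\lambda/k)^{1/2}$.

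Write $\mathbf X=\mathbf W+\mathbf G$, where $\mathbf G$ has independent standard normal entries and $\mathbf W$ is an independent Gaussian matrix. The summaries depend on $(\mathbf W,\mathbf G)$ only through $\mathbf X$. The operator $\mathcal T=E(\cdot\mid\mathbf G)$ sends $\mathopen{:}t\mathclose{:}$ to the Wick polynomial in $\mathbf G$ with the same tensor. It is therefore invertible on polynomials of degree at most $k$, and there $\|\mathcal T^{-1}\|\le\lambda^{k/2}$. Put $\bar m=\mathcal T\sum_{r\le k}m_r$.

Let $\mathcal P$ be the space of centered polynomials of degree at most $k$ in one standard normal row. For a set $I$ of rows, regard $\mathcal P^{\otimes I}$ as a space of functions of those rows of $\mathbf G$. These spaces are mutually orthogonal, and those with $|I|\le k$ together contain all polynomials of degree at most $k$.

LEMMA 4. *For $\zeta>0$, there is a subspace $\mathcal F\subseteq\mathcal P$, not depending on $m$, of dimension at most $K=K(\kappa,k,\zeta)$, with the following property. Let $\mathsf P$ project onto $\bigoplus_I\mathcal F^{\otimes I}$. Then every polynomial $u(\mathbf G)$ of degree at most $k$ satisfies*

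$$|\langle\bar m,u\rangle|\le(\varepsilon_R+\sqrt{k\zeta})\|u\|+\|\mathsf Pu\|.\tag{11}$$

PROOF. Let $O=(S_1,\mathbf W_{1\cdot})$. By independence and the chain rule, the mutual information between $\mathbf G_{1\cdot}$ and $O$ is at most $\kappa$. Let $\ell$ be the density of their joint law relative to the product of the marginals. Then $P(\ell>L)\le(\kappa+1)/\log L$ for $L>1$.

Split the operator $u\mapsto E(u\mid O)$ on $\mathcal P$ according to whether $\ell\le L$. The first part has squared Hilbert–Schmidt norm at most $L$. By the hypercontractive inequality $\|u\|_4\le3^{k/2}\|u\|$, the second has norm at most $3^{k/2}P(\ell>L)^{1/4}$. Choose $L$ to make this at most $\sqrt\zeta/2$. Then at most $K=4L/\zeta$ singular values exceed $\sqrt\zeta$. Let $\mathcal F$ be the corresponding singular subspace.

Write $u-\mathsf Pu$ as an orthogonal sum of terms $u_{I,i}\in\mathcal P^{\otimes I}$, with $i\in I$ and $|I|\le k$, whose $i$th factor is orthogonal to $\mathcal F$. Given $\mathbf W$, conditioning on $\mathbf S$ acts as a tensor product of contractions that preserve constants and centering. The $i$th contraction depends only on $\mathbf W_{i\cdot}$, which has the law of $\mathbf W_{1\cdot}$. Hence different sets $I$ have orthogonal images, and
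$$\|E(u_{I,i}\mid\mathbf S,\mathbf W)\|^2\le\zeta\|u_{I,i}\|^2.$$
It follows that $\|E(u\mid\mathbf S,\mathbf W)\|\le\|\mathsf Pu\|+\sqrt{k\zeta}\|u\|$. Finally, $\langle\bar m,u\rangle=E[m(\mathbf X)u(\mathbf G)]$, and replacing $m$ by $E(m\mid\mathbf S)$ changes this by at most $\varepsilon_R\|u\|$. □

The next lemma is a version of the small-contraction argument of Nualart and Peccati (2005) and De and Servedio (2014).

LEMMA 5. *Let $t_0,\ldots,t_s$ be tensors of norm at most $1$ and total order at most $k$, with $t_0$ supported on the exceptional entries. For $a\ge1$, suppose that $t_a$ has positive order and that each of its flattenings along a nonempty proper subset of indices has operator norm at most $\rho$. Then $\mathopen{:}t_0\otimes\cdots\otimes t_s\mathclose{:}$ is within $C(k,\lambda)\rho$ of a polynomial in $\mathbf X_E$ and $\mathopen{:}t_1\mathclose{:},\ldots,\mathopen{:}t_s\mathclose{:}$ whose degree is at most the total order.*

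PROOF. We use induction on $s$, the case $s=0$ being immediate. By the product formula, the product of $\mathopen{:}t_s\mathclose{:}$ and $\mathopen{:}t_0\otimes\cdots\otimes t_{s-1}\mathclose{:}$ equals the required Wick polynomial plus boundedly many others. In each of the others, some indices of $t_s$ are contracted through $\boldsymbol\Sigma$ with indices of $t_0,\ldots,t_{s-1}$.

Such a term has norm $O(\rho)$ if some $t_a$ receives a nonempty proper subset of the indices of $t_s$. The same is true if all of them go to a tensor $t_a$, $a\ge1$, of larger order. In the remaining terms, either $t_s$ and one $t_a$, $a\ge 1$, contract to a bounded scalar, or $t_s$ is absorbed into $t_0$, leaving a bounded tensor supported on the exceptional entries. The induction hypothesis applies in both cases. □

4.3. *Proof of Theorem 2.* We use parameters $\zeta$ and $\eta\le\zeta/(kK)$, chosen at the end, and put $\rho^2=\eta/\zeta$. Let $h_r$ be the orthonormal Hermite polynomials.

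*Step 1: the exceptional lines and the folding matrices.* Let $E_j$ project $\mathcal P$ onto the Hermite monomials that involve coordinate $j$, and put $w_j=\operatorname{tr}(E_jP_{\mathcal F})$. Then $\sum_jw_j\le kK$ and $\|E_jP_{\mathcal F}\|^2\le w_j$. Declare column $j$ exceptional if $w_j>\eta$. There are at most $kK/\eta$ such columns.

For vectors $\mathbf b$ indexed by the ordinary columns, define
$$\mathbf b^T\boldsymbol\Theta\mathbf b=\sum_{r=1}^k\Big\|P_{\mathcal F}\sum_jb_jh_r(x_j)\Big\|^2 .$$
Then $\operatorname{tr}\boldsymbol\Theta\le K$ and $\Theta_{jj}\le\eta$. Let $\mathcal B$ be spanned by the eigenvectors of $\boldsymbol\Theta$ with eigenvalues above $\zeta$. Since $\zeta P_{\mathcal B}\preceq\boldsymbol\Theta$, we have $\dim\mathcal B\le K/\zeta$ and $(P_{\mathcal B})_{jj}\le\rho^2$.

The column summary gives the exceptional rows and a space $\mathcal A$ in the same way. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be orthonormal basis matrices of $\mathcal A$ and $\mathcal B$, padded with zeros.

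*Step 2: polynomials that the row summary cannot see.* Call a line *crowded* in a Hermite monomial if at least two of its entries have positive exponents. Let $\Pi$ project onto the monomials with a crowded ordinary column. Crowding column $j$ requires two different row factors to involve coordinate $j$. So, for $v\in\mathcal F^{\otimes I}$ with $|I|\le k$,
$$\|\Pi v\|^2\le k^2\sum_{j\notin J_0}w_j^2\,\|v\|^2\le k^3K\eta\|v\|^2\le k^2\zeta\|v\|^2 .$$

Next, let $Q$ project the functions of one row onto the span of all $\sum_jb_jh_r(x_j)$ with $1\le r\le k$, where $\mathbf b$ is indexed by the ordinary columns and orthogonal to $\mathcal B$. Then $\|P_{\mathcal F}Q\|^2\le k\zeta$. Let $\mathsf Q$ apply $1-Q$ to every ordinary row. For the same $v$, summing over the rows in $I$ gives $\|(1-\mathsf Q)v\|^2\le k^2\zeta\|v\|^2$.

Both $\Pi$ and $1-\mathsf Q$ are orthogonal projections that preserve each $\mathcal P^{\otimes I}$. Taking adjoints, we obtain

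$$\|\mathsf Pu\|\le k\sqrt\zeta\,\|u\|\tag{12}$$

for every $u$ of degree at most $k$ in the range of $\Pi$ or of $1-\mathsf Q$.

*Step 3: the Kronecker structure.* Call a monomial *regular* if it has no crowded ordinary line. Decompose $\bar m=v_0+v_1+v_2$ orthogonally, where $v_0$ is the regular part and $v_1=\Pi\bar m$. Every monomial of $v_2$ has a crowded ordinary row.

We can write $v_0=[M]$, where
$$[M]=\sum_{\mu,s}\frac{h_\mu(\mathbf G_E)}{\sqrt{s!}}\sum_{(i_a,j_a,r_a)_{a\le s}}M_{\mu,s}\{(i_a,j_a,r_a)_{a\le s}\}\prod_{a=1}^sh_{r_a}(G_{i_aj_a}).$$
Here $h_\mu$ runs over the Hermite monomials in the exceptional entries, the positions $(i_a,j_a)$ lie in the ordinary block, each $r_a\ge1$, and the total degree is at most $k$. The array $M$ is symmetric in the triples. It is supported on *regular indices*: those for which $h_\mu$ is regular and the positions share no line with each other or with $\mu$.

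For a general array, we read the product as a Wick product when positions coincide. Then $N\mapsto[N]$ has norm at most $C(k)$, and it is an isometry on symmetric arrays supported on distinct positions.

Let $\mathsf B$ apply $P_{\mathcal B}$ to every index $j_a$, and let $\mathsf A$ apply $P_{\mathcal A}$ to every index $i_a$. Put
$$u=[M-\mathsf BM]=(1-\mathsf Q)v_0,\qquad \Delta_R^2=\|v_1\|^2+\|M-\mathsf BM\|^2 .$$
The operator $\mathsf B$ does not change the row indices. So $\|u\|=\|M-\mathsf BM\|$, and $u-\Pi u$ is regular. The polynomial $u'=v_1+u-\Pi u$ therefore satisfies
$$\langle\bar m,u'\rangle=\Delta_R^2,\qquad\|u'\|\le\Delta_R,\qquad\|\mathsf Pu'\|\le3k\sqrt\zeta\,\Delta_R,$$
the last by (12). Substituting in (11) gives $\Delta_R\le\varepsilon_R+4k\sqrt\zeta$. In the same way, $\Delta_L^2=\|v_2\|^2+\|M-\mathsf AM\|^2$ satisfies $\Delta_L\le\varepsilon_L+4k\sqrt\zeta$.

Let $M'=\mathsf A\mathsf BM$, and let $M''$ be its restriction to the regular indices. Since $\mathsf A$ and $\mathsf B$ are commuting projections,
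$$\|\bar m-[M'']\|^2\le\|v_1\|^2+\|v_2\|^2+\|M-M'\|^2\le\Delta_L^2+\Delta_R^2 .$$
A vector in $\mathcal A$ or $\mathcal B$ has at most a fraction $\rho^2$ of its squared norm in any one coordinate. There are at most $2k$ indices $i_a,j_a$, and each has at most $k$ forbidden values when the others are fixed. Hence $\|M'-M''\|^2\le2k^2\rho^2$, and

$$\|\bar m-[M']\|\le(\varepsilon_L^2+\varepsilon_R^2)^{1/2}+6k\sqrt\zeta+C(k)\rho .\tag{13}$$

*Step 4: return to $\mathbf X$.* Apply $\mathcal T^{-1}$, which multiplies the error in (13) by at most $\lambda^{k/2}$. Expand $M'$ in the bases $\boldsymbol\alpha$ and $\boldsymbol\beta$. Then $\mathcal T^{-1}[M']$ is a sum of at most $C(k,K/\zeta)$ terms $\mathopen{:}t_0\otimes\cdots\otimes t_s\mathclose{:}$. In each term, $t_0$ is supported on the exceptional entries and has norm at most $1$, while every other factor has the form
$$t=\sum_{i,j}\alpha_{ib}\beta_{jc}\,(\mathbf e_i\mathbf e_j^T)^{\otimes r}.$$
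Such a tensor has norm $1$, and its proper flattenings have norm $\max_{i,j}|\alpha_{ib}\beta_{jc}|\le\rho$. Condition 2 gives all entries of $\mathbf X$ the same variance. So $\mathopen{:}t\mathclose{:}$ is an affine function of the entries of $\boldsymbol\alpha^T\mathbf X^{\circ r'}\boldsymbol\beta$, $r'\le r$.

Lemma 5 now produces $m^*$, with an additional error of at most $C(k,\lambda,K/\zeta)\rho$. Choose $\zeta$ so that $6k\lambda^{k/2}\sqrt\zeta\le\delta/2$, which fixes $K$. Then choose $\eta$ so that the terms involving $\rho$ total at most $\delta/2$. This proves (10).

For the last assertion, discard from $M'$ all terms with $\mu\ne0$. Their squared norm is at most the sum of $E(\partial_{ij}\bar m)^2$ over the exceptional entries. By Jensen's inequality, this is at most the corresponding sum for $m$, which is at most $\tau$ times the number of exceptional lines. □

**5. Estimation.** A model with only a row summary contains arbitrary functions of one row, and so suffers from the curse of dimensionality. The two theorems show that a column summary removes it. The results below concern statistical accuracy; we make no claim about computational cost.

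5.1. *Fixed dimensions.* Fix $p\ge2d_L$, $q\ge2d_R$ and an integer $s\ge3$. Let $Y=m(\mathbf X)+e$, where $e$ is independent standard normal noise and $\mathbf X$ has a density on $[0,1]^{p\times q}$ that is bounded away from $0$ and $\infty$. Let $\mathcal M_s(L)$ consist of the functions $m$ on $(-1,2)^{p\times q}$ that factor through a row summary $f$ and through a column summary $g$, subject to the following requirements.

1. The $C^s$ norms of $m$, $f$ and $g$ are at most $L$.
2. There are disjoint sets $J_1,J_2$ of $d_R$ coordinates such that $D_{J_1}f$ and $D_{J_2}f$ have all singular values at least $1/L$ everywhere. The same holds for $g$, with sets $I_1,I_2$.
3. The summaries are not redundant: $\mathcal R(\mathbf x)$ and $\mathcal C(\mathbf x)$, formed from $m$, equal the row spaces of $Df(\mathbf x)$ and $Dg(\mathbf x)$ everywhere.

THEOREM 3. *For $L$ sufficiently large, the minimax squared $L_2$ risk over $\mathcal M_s(L)$, based on $n$ independent observations, is of order $n^{-2s/(2s+d_Ld_R)}$. This is also the rate when the folding is linear and known.*

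PROOF. All constants below are uniform over the class. Requirement 2 gives (8) everywhere and makes every index free. By requirement 3, Lemma 1 then applies to $\Phi=f$ at every point.

Two local representations (5) differ by a matrix that is a function of $\mathbf x_{J_1}$ alone and also of $\mathbf x_{J_2}$ alone, and is therefore locally constant. Since the cube is simply connected, the local representations patch to a global one. Formula (9), with $J=J_1$ or $J_2$, bounds $\mathbf A(\mathbf x^0)\mathbf u_j$ in $C^{s-1}$ for every $\mathbf x^0$. Thus $\mathbf A(\mathbf x^0)\mathbf A(\mathbf x)^{-1}$ is bounded for all pairs of points. Normalize $\mathbf A$ to be the identity at one point. Then the $\mathbf u_j$ are bounded in $C^{s-1}$, and their $J_1$ and $J_2$ blocks have bounded inverses. The same holds for the $\mathbf v_i$.

The move in Lemma 2 now has bounded speed. So, around any point of $[0,1]^{p\times q}$, there is a box $\prod Q_{ij}$ of fixed size such that (7) holds for all $\mathbf X$ in the box and all $t\in Q_{ij}$. Let $\mathcal N$ be the space of all $(\mathbf a_i,\mathbf b_j)_{i,j}$ satisfying these equations, and write $H_{ij}(t)$ for the common value of the two sides.

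At any $\mathbf X$ in the box, the values $H_{ij}(X_{ij})$ on $I_1\times J_1$ determine the $\mathbf a_i$ with $i\in I_1$. These determine all $\mathbf b_j$, which determine all $\mathbf a_i$, and each step is a bounded linear map. Thus $\dim\mathcal N\le d_Ld_R$. An orthonormal basis of $\mathcal N$ integrates to an additive map $\mathbf T$ that is bounded in $C^s$ and has a uniformly nondegenerate Jacobian, whose row space contains $\nabla m$. By the inverse function theorem, $m=F\circ\mathbf T$ on a ball of fixed radius, with $F$ bounded in $C^s$.

Boundedly many such balls cover the unit cube. A $C^s$ ball in $d$ variables has $\epsilon$-entropy $O(\epsilon^{-d/s})$ in the supremum norm [van der Vaart and Wellner (1996), Theorem 2.7.1]. Applying this to $F$ and to the univariate components of $\mathbf T$, we find that $\mathcal M_s(L)$, restricted to the unit cube, has entropy $O(\epsilon^{-d_Ld_R/s})$. Entropy of this order gives the stated upper bound in Gaussian regression [Yang and Barron (1999)].

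For the lower bound, let $\boldsymbol\alpha$ and $\boldsymbol\beta$ each consist of two identity blocks followed by zeros. Put $\mathbf U=\boldsymbol\alpha^T\mathbf X\boldsymbol\beta$ and $m=|\mathbf U|^2+F_1(\mathbf U)$, with $F_1$ in a small $C^s$ ball. With any one line fixed, $\mathbf U$ still ranges over an open set, and the gradient of $m$ with respect to $\mathbf U$ is an open map. So requirement 3 holds. The density of $\mathbf U$ is bounded below on a cube, and the lower bound of Stone (1982) in dimension $d_Ld_R$ applies. □

5.2. *Growing dimensions.* Now suppose that Condition 2 holds, that $|Y|\le1$, and that $m=E(Y\mid\mathbf X)$ satisfies $E|\nabla m|^2\le1$, with no line contributing more than $\tau$. Neither $\boldsymbol\Sigma$ nor the summaries are known.

THEOREM 4. *1. For every $\lambda$ and $\delta>0$, there is $\varepsilon>0$ with the following property. For every $\kappa$, there are $\tau>0$, $C$ and an estimator $\hat m$ such that $E\|\hat m-m\|^2\le\delta^2$ whenever $n\ge C(p+q)$ and $m$ has $\kappa$-summaries of both rows and columns with losses at most $\varepsilon$.*

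*2. Let $\boldsymbol\Sigma=\mathbf I$. Fix an integer $k\ge1$ and any $\varepsilon,\tau>0$, and put $\kappa=\frac12\log(1+\varepsilon^{-2})$. Suppose only that $m$ has a $\kappa$-summary of the rows with loss at most $\varepsilon$. Then, for all large $p$ and $q$, a maximal risk of at most $1/(32k)$ requires $n\ge\frac18\binom qk-1$.*

PROOF. For part 1, choose $k$, then $\varepsilon$, then the constant of Theorem 2, and finally $\tau$, so that $m$ is within $\delta/2$ of a polynomial $m^*$ that does not involve $\mathbf X_E$. Consider all such polynomials, with $\boldsymbol\alpha$, $\boldsymbol\beta$ and the coefficients free, truncated to $[-1,1]$. Before truncation, the value at a fixed $\mathbf X$ is a polynomial of degree at most $2k+1$ in $O(p+q)$ parameters. The class therefore has pseudo-dimension $O(p+q)$ [Anthony and Bartlett (1999), Chapter 8]. By the uniform law of large numbers for bounded VC classes, least squares over this class has risk at most $\delta^2/4+O(\sqrt{(p+q)/n})$.

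For part 2, let $N=\binom qk$. For $\sigma\in\{-1,1\}^N$, put
$$f_\sigma(\mathbf x)=(kN)^{-1/2}\sum_{|J|=k}\sigma_J\prod_{j\in J}x_j,\qquad m_\sigma(\mathbf X)=\sin\Big\{p^{-1/2}\sum_if_\sigma(\mathbf X_{i\cdot})\Big\},$$
and let $Y=\pm1$ have conditional mean $m_\sigma$. Then $E|\nabla m_\sigma|^2\le1$, with at most $1/p$ from each row and $1/q$ from each column. Adding $N(0,\varepsilon^2)$ noise to $f_\sigma(\mathbf X_{i\cdot})$ gives a $\kappa$-summary with loss at most $\varepsilon$.

The Gilbert–Varshamov bound gives at least $e^{N/8}$ sign vectors with pairwise correlations $c\le1/2$. For centered normal variables with variance $1/k$ and correlation $c$, the mean squared difference of their sines is
$$2e^{-1/k}\{\sinh(1/k)-\sinh(c/k)\}\ge1/(ek).$$
The fourth moments of the $f_\sigma$ are bounded by hypercontractivity, so the central limit theorem holds uniformly in $\sigma$ and $q$. For large $p$, the selected $m_\sigma$ are therefore more than $1/(2\sqrt k)$ apart.

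By Markov's inequality, an estimator with risk at most $1/(32k)$ identifies each selected $\sigma$ with probability at least $1/2$. Given the predictors and any auxiliary randomness, the estimator takes at most $2^n$ values, so these probabilities sum to at most $2^n$. Hence $e^{N/8}/2\le2^n$. □

**6. Array-valued predictors.** Let $\mathbf X$ be a $p_1\times\cdots\times p_u$ array, with $u\ge2$. A *mode-$k$ fiber* is obtained by fixing every index except the $k$th. A *mode-$k$ summary* is a $C^1$ map into $\mathbb R^{d_k}$ whose values on all mode-$k$ fibers are jointly sufficient for $Y$.

THEOREM 5. *Suppose that Condition 1 holds for the array and that every mode has a summary. Then there are exceptional index sets $I_k$ with $|I_k|\le d_k$ such that the following holds, where $\bar d_k=d_k-|I_k|$. The entries having an exceptional index, together with at most $\prod_k\bar d_k$ linear combinations of the entries of*
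$$(\boldsymbol\alpha^{(u)}\otimes\cdots\otimes\boldsymbol\alpha^{(1)})^T\operatorname{vec}\{\phi_r(\mathbf X)\},\qquad r=1,\ldots,w,$$
*are locally sufficient. Both $w$ and the number of columns of each $\boldsymbol\alpha^{(k)}$ are at most $\max_{k\ne l}\bar d_k\bar d_l$.*

PROOF. Define $I_k$ from the gradients along mode-$k$ fibers, as in Step 1 of the proof of Theorem 1. In Step 2, use the mode-$k$ fibers whose fixed indices are all ordinary, and take (8) from any other mode $l$. The mode-$l$ fibers through distinct entries of a mode-$k$ fiber are disjoint, so Lemma 1 applies. This gives, for each mode, a space $\mathcal F_k$ of tuples of functions, with $\dim\mathcal F_k\le\bar d_k$.

Apply Lemma 2 to every two-way slice of the ordinary block. It follows that, at a generic point, the gradient of $m$ on this block is the evaluation of an array $H$ of functions whose mode-$k$ fibers lie in $\mathcal F_k$ for every $k$. Let $\mathcal N$ be the space of these arrays.

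For each $k$, choose a set $B_k$ of $\dim\mathcal F_k$ ordinary indices on which generic evaluation of $\mathcal F_k$ is injective. If a generic evaluation of $H$ vanishes on $B_1\times\cdots\times B_u$, then, proceeding one mode at a time, it vanishes everywhere, and $H=0$. Thus $\dim\mathcal N\le\prod_k\bar d_k$.

As in Lemma 3, each mode-$k$ fiber of $H$ has rank at most $\bar d_l$ for $l\ne k$, and all such fibers are spanned by at most $\bar d_k$ of them. This bounds the factors of the Kronecker envelope of $\mathcal N$. Integrating a basis of $\mathcal N$, as in Step 3, completes the proof. □
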